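# A Short Convergence Proof for the Projection Hestenes–Stiefel Method with Spectral Parameter for Lipschitzian Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free projection methods for monotone equations are usually analyzed through two uniform estimates on the search direction: a sufficient descent inequality and a norm bound. In this paper, the convergence theorem of Awwal, Wang, Kumam, Mohammad and Watthayu for their projection Hestenes–Stiefel method is proved without deriving either estimate. Once the previous step is normalized, the direction is a continuous function of the residual and of a parameter in a compact set, and one convergent subsequence settles the theorem. The hypotheses are the original ones: the function is monotone and Lipschitzian continuous on $\mathbb R^n$ and has a zero in the closed convex feasible set. Every infinite sequence generated by the method then converges to such a zero. One further inequality shows that Lipschitzian continuity on bounded sets is enough.

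**Keywords:** nonlinear monotone equations; projection method; conjugate gradient method; global convergence; compactness

**MSC:** 65K05; 65H10; 90C56

## 1. Introduction

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $D\subseteq\mathbb R^n$ is nonempty, closed and convex. Given a monotone function $F:\mathbb R^n\to\mathbb R^n$, we seek $\hat x$ such that

$$F(\hat x)=0,\qquad \hat x\in D. \tag{1}$$

Equations of this kind include the optimality conditions of smooth unconstrained convex minimization and of convex–concave saddle point problems.

Many methods for (1) follow Solodov and Svaiter [1], who used a line search to find a hyperplane separating the iterate from the solutions and then projected onto it. Wang et al. [2] added convex constraints, and Zhang and Zhou [3] used a spectral gradient direction. Amini and Kamandi [4] introduced another line search together with a short analysis of it. Awwal et al. [5] proposed a Hestenes–Stiefel-type direction with a spectral parameter, called the HSS method. Their main result [5, Theorem 1] is that the iterates converge to a solution when one exists and $F$ is monotone and Lipschitzian continuous.

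Unified analyses of such methods were later given by Ou and Li [6], Gonçalves and Menezes [7] and Ibrahim et al. [8]. In the framework of [6], as presented by Jin et al. [9], the directions must satisfy

$$\langle F(x_k),d_k\rangle\le -c\|F(x_k)\|^2,\qquad \|d_k\|\le C\|F(x_k)\| \tag{2}$$

with positive constants independent of $k$. More recently, Hamiss et al. [10] derived such estimates for another spectral direction, and Kimiaei et al. [11] enforced them by correcting and rescaling the direction. Deriving (2) also takes up a large part of the proof in [5].

In this paper, we prove the theorem of [5] in full without deriving (2). The HSS formula does not change when the previous step and its secant vector are divided by the length of that step. The normalized pair stays in a compact set, so we can pass to the limit in the formula itself. We then need only the sign of one inner product at the limit.

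The distance inequality (13) below and the passage to the limit in a rejected trial step come from [1] and are also used in [5]. Proving convergence from compactness and continuity of the iteration rule is a classical idea, associated with Zangwill [12]. Our contribution is the normalization that makes this idea apply directly to the HSS method. No result of these works is assumed.

Section 2 contains the algorithm and the complete proof. Section 3 compares the proof with earlier ones and weakens the Lipschitz assumption, and Section 4 concludes.

## 2. The Algorithm for Monotone Equations and Its Convergence Analysis

**Definition 1.** *The function $F$ is monotone if*

$$\langle F(x)-F(x'),x-x'\rangle\ge0\quad\text{for all }x,x'\in\mathbb R^n, \tag{3}$$

*and Lipschitzian continuous if, for some $L>0$,*

$$\|F(x)-F(x')\|\le L\|x-x'\|\quad\text{for all }x,x'\in\mathbb R^n. \tag{4}$$

**Definition 2.** *A vector $d$ is a descent direction at $x$ if $\langle F(x),d\rangle<0$.*

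We write $P_D$ for the Euclidean projection onto $D$ and use its standard property

$$\|P_D(x)-z\|\le\|x-z\|,\qquad x\in\mathbb R^n,\ z\in D. \tag{5}$$

**Algorithm 1** (HSS [5]).

**Input:** $x_0\in D$, $\kappa\in(0,1]$, $a>0$, $\sigma,\varrho\in(0,1)$, $r\ge1$ and $Tol\ge0$. Start with $k=0$.

**Step 1:** Stop if $\|F(x_k)\|\le Tol$.

**Step 2:** If $k=0$, take $d_0=-F(x_0)$. Otherwise put $s_{k-1}=w_k-x_{k-1}$ and $\gamma_{k-1}=F(w_k)-F(x_{k-1})+as_{k-1}$, and take

$$d_k=-v_kF(x_k)+\max\{\beta_k,0\}\,d_{k-1}, \tag{6}$$

where

$$v_k=\frac{\|s_{k-1}\|^2}{\langle\gamma_{k-1},s_{k-1}\rangle},\qquad 
\beta_k=\left(\frac1{\|d_{k-1}\|^2}-\frac{\|\gamma_{k-1}\|^2}{\langle\gamma_{k-1},d_{k-1}\rangle^2}\right)\langle F(x_k),d_{k-1}\rangle .$$

**Step 3:** Let $\alpha_k$ be the first number $t$ in the list $\kappa,\kappa\varrho,\kappa\varrho^2,\dots$ for which

$$-\langle F(x_k+td_k),d_k\rangle\ge\sigma t\|d_k\|^2\|F(x_k+td_k)\|^{1/r}. \tag{7}$$

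**Step 4:** Put $w_{k+1}=x_k+\alpha_kd_k$. Stop if $w_{k+1}\in D$ and $\|F(w_{k+1})\|\le Tol$. Otherwise put

$$x_{k+1}=P_D\left[x_k-\frac{\langle F(w_{k+1}),x_k-w_{k+1}\rangle}{\|F(w_{k+1})\|^2}F(w_{k+1})\right]. \tag{8}$$

**Step 5:** Increase $k$ by one and return to Step 1.

**Remark 1.** *As in [5], the theorem concerns infinite sequences generated by the algorithm. We allow $Tol=0$ as well as $Tol>0$. In the latter case the theorem shows that no run is infinite.*

*Formula (8) presupposes $F(w_{k+1})\ne0$, so this holds along every generated sequence. The algorithm of [5] specifies no action if $F(w_{k+1})=0$ and $w_{k+1}\notin D$. One may exclude this event by also rejecting such trial points in Step 3. All proofs below hold with or without this safeguard.*

**Assumption 1.** *Problem (1) has a solution, and $F$ satisfies (3) and (4).*

Consider the closed set $K=\{(u,y)\in\mathbb R^n\times\mathbb R^n:\|u\|=1,\ \langle y,u\rangle\ge a\}$ and the continuous function $\Phi:\mathbb R^n\times K\to\mathbb R^n$ given by

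$$\Phi(g,u,y)=-\frac{g}{\langle y,u\rangle}+\left(\frac{\|y\|^2}{\langle y,u\rangle^2}-1\right)\max\{-\langle g,u\rangle,0\}\,u. \tag{9}$$

The factor in parentheses is nonnegative by the Cauchy–Schwarz inequality, so the second term has a nonpositive inner product with $g$. Hence

$$\langle g,\Phi(g,u,y)\rangle<0\qquad\text{whenever } g\ne0 \text{ and }(u,y)\in K. \tag{10}$$

The next lemma identifies (6) with (9).

**Lemma 1.** *Let $F$ be continuous and monotone. Whenever Step 2 is reached, $d_k$ is a well-defined descent direction at $x_k$, and Step 3 terminates. For $k\ge1$, the vectors $u_k=s_{k-1}/\|s_{k-1}\|$ and $y_k=\gamma_{k-1}/\|s_{k-1}\|$ satisfy*

$$(u_k,y_k)\in K,\qquad d_k=\Phi(F(x_k),u_k,y_k). \tag{11}$$

**Proof of Lemma 1.** For a descent direction, the left side of (7) has a positive limit as $t\to0$, while the right side tends to zero. So (7) holds strictly for small $t>0$, and Step 3 terminates.

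Step 1 ensures $F(x_k)\neq0$, so $d_0$ is a descent direction. Suppose that $d_{k-1}$ is one. Then $s_{k-1}=\alpha_{k-1}d_{k-1}\ne0$ and $d_{k-1}=\|d_{k-1}\|u_k$. Monotonicity gives $\langle y_k,u_k\rangle\ge a$, and substitution gives

$$v_k=\frac1{\langle y_k,u_k\rangle},\qquad \beta_k\|d_{k-1}\|=-\left(\frac{\|y_k\|^2}{\langle y_k,u_k\rangle^2}-1\right)\langle F(x_k),u_k\rangle .$$

This proves (11). By (10), $d_k$ is a descent direction, which completes the induction. □

**Theorem 1.** *Under Assumption 1, every infinite sequence $\{x_k\}$ generated by Algorithm 1 has the following properties:*

*(i) $\lim_{k\to\infty}\|F(x_k)\|=0$;*

*(ii) $\{x_k\}$ converges to a point $\hat x\in D$ with $F(\hat x)=0$.*

**Proof of Theorem 1.** Put $e_k=F(w_{k+1})/\|F(w_{k+1})\|$ and $\delta_k=\langle e_k,x_k-w_{k+1}\rangle$, so that $x_{k+1}=P_D(x_k-\delta_ke_k)$. In this notation, (7) with $t=\alpha_k$ reads

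$$\sigma\|\alpha_kd_k\|^2\le\delta_k\,\|F(x_k+\alpha_kd_k)\|^{1-1/r}. \tag{12}$$

In particular $\delta_k\ge0$. For any solution $z$, monotonicity gives $\langle e_k,w_{k+1}-z\rangle\ge0$, that is, $\langle e_k,x_k-z\rangle\ge\delta_k$. By (5),

$$\|x_{k+1}-z\|^2\le\|x_k-z-\delta_ke_k\|^2\le\|x_k-z\|^2-\delta_k^2. \tag{13}$$

Thus $\{x_k\}$ is bounded and $\delta_k\to0$.

By (4), $\|y_k\|\le L+a$. We may therefore choose a subsequence along which

$$(x_k,u_k,y_k,\alpha_k)\to(\hat x,u,y,\alpha),\qquad \hat x\in D,\quad (u,y)\in K .$$

Along it, (11) gives $d_k\to d:=\Phi(F(\hat x),u,y)$. The right side of (12) then tends to zero, so $\alpha d=0$.

We claim that $\langle F(\hat x),d\rangle\ge0$. If $\alpha>0$, this holds because $d=0$. If $\alpha=0$, then $\alpha_k<\kappa$ for all large $k$ in the subsequence. The preceding trial $t_k=\alpha_k/\varrho$ was therefore rejected, so

$$-\langle F(x_k+t_kd_k),d_k\rangle\le\sigma t_k\|d_k\|^2\|F(x_k+t_kd_k)\|^{1/r}. \tag{14}$$

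Since $t_k\to0$, the claim follows on taking the limit.

By (10), the claim forces $F(\hat x)=0$. Now (13) with $z=\hat x$ shows that $\|x_k-\hat x\|$ is nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. This proves (ii), and (i) follows by continuity. □

## 3. Comparison with Existing Proofs and Application to Locally Lipschitzian Equations

The proof is now complete. The first subsection records which steps of the earlier arguments it removes, and the second gives a by-product.

### 3.1. Comparison with Existing Proofs

The proof in [5] uses three lemmas, one of them in five parts, with thirty numbered formulas and seven auxiliary constants. The proof above uses one lemma, the six formulas (9)–(14) and no auxiliary constant. Table 1 shows where the saving comes from.

**Table 1.** Steps of the proof in [5] and their counterparts in Section 2.

| Step in [5] | Counterpart here |
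|---|---|
| Two-sided bounds on $v_k$ | Not needed |
| Sufficient descent, in three cases | The sign condition (10) |
| Bound on $\lVert d_k\rVert$, in three cases | Continuity of $\Phi$ |
| Termination of the line search | Retained in Lemma 1 |
| Distance inequality | Retained as (13) |
| Separate bounds on $F$ at iterates, accepted points and rejected points | Continuity along one subsequence |
| $\alpha_k\lVert d_k\rVert\to0$ for the whole sequence | $\alpha d=0$ at one limit point |
| Contradiction argument for $\liminf\lVert F(x_k)\rVert=0$, with a lower bound on $\lVert d_k\rVert$ | Only the limit in (14) is retained |
| A further subsequence to locate a solution | Not needed |

The general frameworks do not give this saving, because the conditions on the direction remain to be verified for each method. After (2) has been verified, the convergence proof written out in [9, Lemma 4.2 and Theorem 4.1] still passes through essentially the same stages as that of [5].

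Another known route replaces the limit in (14) with a lower bound on $\alpha_k$; see [10, Lemmas 7–9 and Theorem 2]. It needs that estimate in addition to (2). Quantitative arguments of this kind can give convergence rates [9,11], whereas the present proof, like that of [5], gives none.

### 3.2. Application to Locally Lipschitzian Equations

Apart from continuity, (4) was used only to bound $\{y_k\}$. A local assumption suffices for this.

**Corollary 1.** *Suppose that (1) has a solution and that $F$ is monotone on $\mathbb R^n$ and Lipschitzian continuous on every bounded set. Then every infinite sequence generated by Algorithm 1 satisfies (i) and (ii) of Theorem 1.*

**Proof of Corollary 1.** Lemma 1, (12) and (13) remain valid, so $\{x_k\}$ and $\{F(x_k)\}$ are bounded and $\delta_k\to0$. By monotonicity,

$$-\langle F(w_{k+1}),d_k\rangle\le-\langle F(x_k),d_k\rangle\le\|F(x_k)\|\|d_k\|.$$

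With $s_k=\alpha_kd_k$, inequality (7) therefore gives $\sigma\|s_k\|\|F(w_{k+1})\|^{1/r}\le\|F(x_k)\|$. Raising this to the power $r-1$ and multiplying by (12), we obtain

$$\sigma^r\|s_k\|^{r+1}\le\delta_k\|F(x_k)\|^{r-1}\to0. \tag{15}$$

Hence all the points $x_k$ and $w_{k+1}=x_k+s_k$ lie in one ball. If $L$ is a Lipschitz constant of $F$ on that ball, then $\|y_k\|\le L+a$. The rest of the proof of Theorem 1 applies unchanged. □

Appendix A lists three test problems from [5] that violate (4) but satisfy the hypotheses of Corollary 1.

## 4. Conclusions

The convergence theorem for the HSS method has been proved under its original hypotheses and for all admissible parameters. Normalizing the previous step turns the direction rule into a continuous function, so that a sign condition and one subsequence replace the usual uniform estimates. The argument also covers solvable monotone equations whose function is Lipschitzian continuous only on bounded sets.

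## Appendix A. Test Problems Covered by Corollary 1

The numbering is that of [5], and subscripts here denote coordinates. Each function is the sum of a linear map with positive semidefinite symmetric part and a map whose $i$th component is a smooth nondecreasing function of $x_i$. It is therefore monotone and Lipschitzian continuous on bounded sets. Its Jacobian is unbounded on $\mathbb R^n$, so (4) fails.

**Problem 4.** $F(x)=(e^{x_i}-1)_{i=1}^n$ and $D=\{x:x\ge0\}$. The origin is a solution.

**Problem 9.** $F(x)=Ax+(e^{x_i}-1)_{i=1}^n$, where $A=\operatorname{tridiag}(-1,2,-1)$, and $D=\{x:x\ge0\}$. The origin is a solution.

**Problem 11.** $F(x)=(x_1+x_1^3-10,\ x_2-x_3+x_2^3+1,\ x_2+x_3+2x_3^3-3,\ 2x_4^3)$ and $D=\{x\ge0:\ x_1+x_2+x_3+x_4=3\}$. The point $(2,0,1,0)$ is a solution.

## References

1. Solodov, M.V.; Svaiter, B.F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*; Springer: Boston, MA, USA, 1998; pp. 355–369.
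2. Wang, C.; Wang, Y.; Xu, C. A projection method for a system of nonlinear monotone equations with convex constraints. *Math. Methods Oper. Res.* **2007**, *66*, 33–46.
3. Zhang, L.; Zhou, W. Spectral gradient projection method for solving nonlinear monotone equations. *J. Comput. Appl. Math.* **2006**, *196*, 478–484.
4. Amini, K.; Kamandi, A. A new line search strategy for finding separating hyperplane in projection-based methods. *Numer. Algorithms* **2015**, *70*, 559–570.
5. Awwal, A.M.; Wang, L.; Kumam, P.; Mohammad, H.; Watthayu, W. A projection Hestenes–Stiefel method with spectral parameter for nonlinear monotone equations and signal processing. *Math. Comput. Appl.* **2020**, *25*, 27.
6. Ou, Y.; Li, L. A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations. *Numer. Algorithms* **2023**, *93*, 1639–1660.
7. Gonçalves, M.L.N.; Menezes, T.C. A framework for convex-constrained monotone nonlinear equations and its special cases. *Comput. Appl. Math.* **2023**, *42*, 306.
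8. Ibrahim, A.H.; Alshahrani, M.; Al-Homidan, S. A unified derivative-free projection framework for convex-constrained nonlinear equations. *J. Optim. Theory Appl.* *208*, Article 11.
9. Jin, J.; Wang, H.; Deng, K. Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. *arXiv* **2024**, arXiv:2403.14924.
10. Hamiss, K.; Alshahrani, M.; Syed, M.N. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. *arXiv* **2026**, arXiv:2605.15570.
11. Kimiaei, M.; Shabani, S.; Breuß, M. Subspace methods for min-max problems. *arXiv* **2026**, arXiv:2609.17375.
12. Zangwill, W.I. *Nonlinear Programming: A Unified Approach*; Prentice-Hall: Englewood Cliffs, NJ, USA, 1969.
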